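# Imitating Any Expert with a Horizon-Free Action Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Robot policies are often trained to predict quantized actions. Existing guarantees for this practice rely on a smooth expert or on a noiseless system. We ask what stability of the dynamics achieves alone, allowing arbitrary process noise and an arbitrary, possibly discontinuous, expert.

For contractive dynamics and $b$ bits per action coordinate, we give an offline algorithm whose regret is $O(H\sqrt{\log b/b})$ for every horizon $H$ and all Lipschitz rewards. No algorithm achieves less than $H/b^{1+o(1)}$, even with infinite data. Thus a horizon-free vocabulary exists, and per-step regret $\delta$ takes $\delta^{-\Theta(1)}$ bits, against $\log(1/\delta)$ without noise. If the unknown reward is time-invariant, the minimax regret is $H\varepsilon+H^{d/(d+1)}$ up to powers of $\log(1/\varepsilon)$, where $\varepsilon=2^{-b}$ and $d$ is the state-action dimension.

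## 1 Introduction

Many robot policies represent actions as tokens (Brohan et al., 2022; Pertsch et al., 2025), and uniform binning can compete with continuous prediction (Yi et al., 2026). A quantized action always differs slightly from the expert's, so the learner moves to states that the demonstrations do not cover. The basic design question is how large the vocabulary must be, and whether it must grow with the length of the task.

Cao and Xie (2026) began the theory of this question. For stable dynamics and total-variation-continuous policies, they bound the regret due to a quantization error $\varepsilon$ by $H^2\varepsilon$, and they prove a lower bound of $H\varepsilon$. To remove the smoothness assumption, they execute the actions of an auxiliary trajectory drawn from a learned model. This attains $H\varepsilon$ for deterministic dynamics. Under process noise it fails (Section 2.2), because the auxiliary trajectory never sees the real noise.

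Feeding the noise back is delicate. The learner observes it only through a transition that has been perturbed in an unknown way, and a non-smooth expert may react strongly to that perturbation. We show how to use this feedback, and what it must cost.

**Contributions.** Let $\varepsilon=2^{-b}$. Over all experts and all contractive stochastic dynamics, we prove the following bounds on the minimax regret.

| Reward | Upper bound | Lower bound |
|---|---|---|
| Known | $H\varepsilon$ | $H\varepsilon$ |
| Unknown, time-invariant | $H\varepsilon+H^{d/(d+1)}$ | $H\varepsilon+H^{d/(d+1)}/b^{3+o(1)}$ |
| Unknown, time-varying | $H\sqrt{\log b/b}$ | $H/b^{1+o(1)}$ |

1. We introduce a *steered* auxiliary rollout. It tracks the real state while doing as well as the expert's model on any one cost of the whole trajectory.
2. We use it to prove all three upper bounds, with a number of demonstrations that does not depend on $H$.
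3. We prove the lower bounds for all learners, including those with memory, randomness and continuous outputs.

The last row is the reward model of Cao and Xie. There our bounds leave the exact power of $b$ between $1/2$ and $1$. The upper bounds are information-theoretic: the sample size is exponential in $d$, and the planner is not computationally efficient.

### 1.1 Related Work

**Fundamental Limits of Imitation Learning.** Ross and Bagnell (2010), Rajaraman et al. (2020) and Foster et al. (2024) study learners that can approach the expert in total variation, which quantization rules out. The closest work is Cao and Xie (2026). Their Theorem 6 exhibits regret $H/\log(1/\varepsilon)$ for one policy, the quantized expert, under a specially designed quantizer. Our lower bound applies to every learner and to uniform binning.

**Behavior Cloning in Continuous Control.** Simchowitz et al. (2025), Zhang et al. (2025) and Lazzati et al. (2026) analyze compounding error and action chunking under deterministic dynamics. Like Simchowitz et al., we use hard systems that agree on the expert's support. Block et al. (2023) handle non-smooth experts with stabilizing primitives and posterior resampling of noised states, with a per-step error that grows with $H$. Our resampling within a cell is a version of their idea.

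**Planning with a Known Objective.** Coupling a system to an abstraction (Haesaert et al., 2017), nearest-neighbor models (Shrestha et al., 2021) and pessimistic bonuses (Rashidinejad et al., 2021) are established tools. Sun et al. (2026) bound the effect of quantization on optimal values. Our known-reward bound is in this tradition and serves as a baseline. The main results concern unknown rewards.

## 2 Preliminaries

### 2.1 Background

**Markov Decision Process.** Let $\mathcal X=[0,1]^{d_x}$, $\mathcal U=[0,1]^{d_u}$ and $d=d_x+d_u\ge3$. All norms are Euclidean. The state evolves as $x_{t+1}=f_t(x_t,u_t,\omega_t)$, where $x_1,\omega_1,\omega_2,\dots$ are independent with arbitrary laws. The expert $\pi^*$ is any time-varying Markov policy, deterministic or stochastic.

**Assumption 1 (Contraction).** For known $\eta\in(0,1)$ and $C>0$, and all arguments,
$$\|f_t(x,u,\omega)-f_t(x',u',\omega)\|\le\eta\|x-x'\|+C\|u-u'\|.$$

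This implies the global P-EIISS stability condition of Cao and Xie. Our lower bounds therefore hold under their condition too, while our upper bounds use the stronger assumption.

Let $\mathcal R$ be the set of 1-Lipschitz functions $\mathcal X\times\mathcal U\to[0,1]$. For rewards $r_t\in\mathcal R$, write $J(\pi)=\mathbb E^\pi\sum_{t=1}^H r_t(x_t,u_t)$. For a signed measure $\nu$ of total mass zero, put $\|\nu\|_*=\sup_{r\in\mathcal R}|\nu(r)|$. Hidden constants depend only on $(d,\eta,C)$.

**Quantizer and Learner.** Fix an integer $b\ge2$ and set $\varepsilon=2^{-b}$. The quantizer $q$ maps an action to the center of its bin of side $\varepsilon$. The learner receives $n$ independent trajectories $(x_t,q(u_t))_{t\le H}$ and outputs a policy, possibly randomized and history-dependent. It does not know the dynamics and observes no rewards. Its regret is $J(\pi^*)-J(\mathrm{alg})$.

### 2.2 The Auxiliary Rollout Needs Feedback

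Theorem 7 of Cao and Xie (March 2026 version) states a quantization term $H\varepsilon$ for their auxiliary rollout under stochastic dynamics. That statement does not hold as written.

Take $x_{t+1}=\omega_t\sim\mathrm{Unif}[0,1]$, $\pi^*(x)=x$ and $r=1-|x-u|/2$, with the policy and model known exactly. For $t\ge2$ the auxiliary action is independent of the real state. The regret is therefore at least $(H-1)/8$ for every $\varepsilon$.

Their proof couples the real noise to the auxiliary trajectory, whereas the algorithm draws the two independently. This step is harmless when the dynamics are deterministic.

## 3 Regret Analysis of a Steered Auxiliary Rollout

Throughout Sections 3 and 4, put $H_0=\varepsilon^{-(d+1)}$ and assume
$$n\ge\varepsilon^{-4(d+1)}.$$
With fewer demonstrations, one merges bins until this holds.

### 3.1 The Algorithm

**The Learned Model.** Let $\mathcal S$ be the set of centers of the $S=\varepsilon^{-d}$ cubes of side $\varepsilon$ in $\mathcal X\times\mathcal U$. Write $s=(y,v)\in\mathcal S$, so that $v$ is a token. Binning the states turns each demonstration into a sequence in $\mathcal S$.

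Let $\hat\mu_t$ be the empirical law at time $t$. Let $\hat P_t(\cdot\mid s)$ be the empirical transition law from time $t-1$, based on $n_t(s)$ samples and arbitrary if $n_t(s)=0$. A dummy point $s_0$ gives $\hat P_1=\hat\mu_1$ and $n_1(s_0)=n$. Define the bonus
$$\Delta_t(s)=\min\{1,\sqrt{S/n_t(s)}\}.$$

**Design Choices.** The algorithm keeps an auxiliary point $s_t=(y_t,v_t)$ and executes $v_t$. Time is cut into intervals of length at most $H_0$. For each interval $I=[t_0,t_1]$ we choose:

- a set of *restart* times, which contains $t_0$ if $t_0>1$;
- partitions $\mathcal Q_t$ of $\mathcal S$, with a single cell at restart times;
- a cost $\Gamma:\mathcal S^I\to[0,\Lambda]$, which may depend on the data.

At a restart, put $K_t=\hat\mu_t$ and $\Delta_t=0$. Otherwise put $K_t=\hat P_t(\cdot\mid s_{t-1})$ and $\Delta_t=\Delta_t(s_{t-1})$. Let $K_t(\cdot\mid Q)$ be $K_t$ conditioned on a cell $Q$, taken to be uniform on $Q$ if $K_t(Q)=0$.

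The *reference law* draws $s_t\sim K_t$ successively, and $\hat{\mathbb E}$ denotes its expectation. Under this law $s_t\sim\hat\mu_t$ for every $t$.

Finally, let $c_0=(1+C)\sqrt d$ and define the tracking error and search radius
$$g_t=\|x_t-y_t\|,\qquad g_0=0,\qquad R_t=\eta g_{t-1}+c_0\varepsilon .$$

> **Algorithm 1: Steered auxiliary rollout on $I$**
>
> **Planning.** Set $W_{t_1}=\Gamma$. For $t=t_1,\dots,t_0$, set
> $$\bar W_t(s_{<t},Q)=\sum_sK_t(s\mid Q)\,W_t(s_{<t},s),$$
> $$W_{t-1}(s_{<t})=\min\Big\{\Lambda,\ \Lambda\Delta_t+\sum_sK_t(s)\,W_t(s_{<t},s)\Big\}.$$
> **Inference.** For $t=t_0,\dots,t_1$:
> 1. Observe $x_t$. Call $Q\in\mathcal Q_t$ *admissible* if $t$ is a restart or $Q$ contains some $(y,v)$ with $\|y-x_t\|\le R_t$.
> 2. Pick an admissible $Q_t$ that minimizes $\bar W_t(s_{<t},Q)$.
> 3. Draw $s_t\sim K_t(\cdot\mid Q_t)$ and execute $v_t$.

The law of the auxiliary trajectory can be far from the reference law. Its expected cost is nevertheless almost no larger.

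**Lemma 1 (Steering).** For each interval $I$ there is an event $\mathcal E_I$ over the data, of probability $1-O(\varepsilon)$, on which Algorithm 1 satisfies
$$\mathbb E\,\Gamma\le\hat{\mathbb E}\,\Gamma+\Lambda|I|\varepsilon/H_0 .$$

The idea is to feed the real noise to the expert, started in the cube of $s_{t-1}$. This produces a successor with the correct law, and contraction places it within $R_t$ of $x_t$. The learner cannot identify that successor, but it can pick a cell that is at least as good.

### 3.2 Upper Bound

**Theorem 2.** Under Assumption 1, for every expert and every noise law:

1. If $r_1,\dots,r_H$ are known, Algorithm 1 can be instantiated with expected regret $O(H\varepsilon)$.
2. If the reward is unknown and time-invariant, it can be instantiated so that
$$\mathbb E\sup_{r\in\mathcal R}\big[J(\pi^*)-J(\mathrm{alg})\big]\lesssim H\varepsilon+H^{d/(d+1)}.$$

**Proof Sketch.** For a known reward, $\Gamma$ is the total loss. For an unknown reward, $\Gamma$ is the distance between the auxiliary trajectory's empirical occupancy and the expert's. Restarting every $m$ steps makes this distance concentrate under the reference law. Each restart costs $O(1)$, and we optimize $m$.

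**Practical Takeaways.** Over long horizons, the per-step cost of quantization is $O(\varepsilon)$ for any expert. A learned model achieves this when it is re-anchored to the observed state at every step. The anchor should be chosen by its predicted consequences.

## 4 When Rewards Vary with Time: A Horizon-Free Vocabulary

With unknown time-varying rewards, the learner must match the expert's marginals step by step. There is no averaging along the trajectory. An upper bound on one expected cost must instead control the bias of every test function in both directions.

**Theorem 3.** Under Assumption 1, Algorithm 1 can be instantiated so that, for every horizon, expert and noise law,
$$\mathbb E\sup_{r_1,\dots,r_H\in\mathcal R}\big[J(\pi^*)-J(\mathrm{alg})\big]\lesssim H\sqrt{\frac{\log b}{b}}.$$

Hence $O(\delta^{-2}\log(1/\delta))$ bits per coordinate give per-step regret $\delta$ at all horizons.

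**Proof Sketch.** We restart every $\Theta(b)$ steps, at a random phase. Between restarts we refine the cells geometrically, so the tracking error also decays geometrically.

Fix a target time $h$, and consider how the model's forecast of $s_h$ changes as the binary digits of earlier states are revealed. At each step the digits fall into three groups.

- Digits much coarser than the tracking error are almost always observed correctly, so they carry little bias.
- Digits finer than the cell are resampled, so they carry no bias.
- A band of $O(\log b)$ digits in between may be corrupted arbitrarily.

We let $\Gamma$ charge the *norm of the sum* of the forecast increments in the band. The learner can compute this quantity without knowing the reward. Under the reference law the increments are martingale differences, and the random phase puts only an $O(\log b/b)$ fraction of their quadratic variation in the band. Lemma 1 transfers the resulting cancellation to the real system, where the increments need not be centered.

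## 5 Lower Bound

**Theorem 4.** Fix $\eta\in(0,1)$, $C>0$, $d_x\ge3$ and $d_u\ge2$. There is a constant $c>0$ such that the following holds. Let $H\ge4b$, let $q$ be any quantizer with at most $2^{bd_u}$ tokens, and let $n$ be arbitrary. For every learner there are instances satisfying Assumption 1, with deterministic experts, on which its expected regret is at least a constant times:

1. $H\varepsilon$, for a known time-invariant reward;
2. $H\varepsilon+H^{d/(d+1)}\,b^{-3}e^{-c\sqrt{\log b}}$, for an unknown time-invariant reward;
3. $H\,b^{-1}e^{-c\sqrt{\log b}}$, for unknown time-varying rewards.

These bounds hold even if the learner knows the exact law of the quantized demonstrations.

By part 3, per-step regret $\delta$ at all horizons requires $\delta^{-1+o(1)}$ bits per coordinate.

**Proof Sketch.** The expert reads a label from the noise at scales that double from $\varepsilon$ to a constant. Quantization forces an initial error of order $\varepsilon$, which lets the dynamics bias the first label toward a secret bad value.

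A learner that follows the label inherits the bias. A learner that ignores it makes a larger error, which lets the dynamics bias the next label. Ignoring labels until the end produces an error that the reward detects directly. The obstruction resembles that of semi-random sources (Santha and Vazirani, 1986), except that the learner's own errors determine the permitted bias.

## 6 Conclusion

Contraction alone allows any expert to be imitated with a vocabulary and a sample size that do not depend on the horizon. Under noise and unknown time-varying rewards, the number of bits is polynomial in the inverse accuracy. For time-invariant rewards, the rate $H\varepsilon$ returns after an unavoidable sublinear term. The exact exponent of $b$, efficient planning, and guarantees with parametric model classes remain open.

## References

- Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*.
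- Block, Jadbabaie, Pfrommer, Simchowitz, Tedrake (2023). Provable guarantees for generative behavior cloning. arXiv:2307.14619.
- Brohan et al. (2022). RT-1: Robotics transformer for real-world control at scale.
- Cao, Xie (2026). Understanding behavior cloning with action quantization. arXiv:2603.20538.
- Davis (1970). On the integrability of the martingale square function. *Israel J. Math.*
- Foster, Block, Misra (2024). Is behavior cloning all you need? *NeurIPS*.
- Haesaert, Soudjani, Abate (2017). Verification of general Markov decision processes by approximate similarity relations and policy refinement. arXiv:1605.09557.
- Lazzati et al. (2026). Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
- Pertsch et al. (2025). FAST: Efficient action tokenization for vision-language-action models.
- Rajaraman, Yang, Jiao, Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
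- Rashidinejad et al. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Ross, Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
- Santha, Vazirani (1986). Generating quasi-random sequences from semi-random sources. *JCSS*.
- Shrestha, Lee, Tadepalli, Fern (2021). DeepAveragers. *ICLR*.
- Simchowitz, Pfrommer, Jadbabaie (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- Sun, Kwon, Riviere, Murphey (2026). Value-preserving action quantization. arXiv:2610.17252.
- Weed, Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*.
- Yi et al. (2026). When do discrete actions make good continuous controllers? arXiv:2610.20429.
- Zhang, Pfrommer, Pan, Matni, Simchowitz (2025). Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

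# Appendix

## A Supervised Learning Guarantee

Let $\mu_t$ be the law of the expert's binned state-action pair at time $t$. Put $P_1=\mu_1$. For $t\ge2$, define $P_t(\cdot\mid s)$ by the following experiment.

1. Draw $(x^*,u^*)$ from the expert's law at time $t-1$, conditioned on the cube of $s$. If that cube has probability zero, take $(x^*,u^*)=s$.
2. Put $x'=f_{t-1}(x^*,u^*,\omega_{t-1})$, with independent noise, and draw $u'\sim\pi_t^*(\cdot\mid x')$.
3. Output the center of the cube containing $(x',u')$.

We do not assume that the binned expert process is Markov.

Let $\mathcal E_I$ be the event that $\mathrm{TV}(\hat P_t(\cdot\mid s),P_t(\cdot\mid s))\le\Delta_t(s)$ for all $t\in I$ and all $s$. Given the binned data at time $t-1$, the successors of $s$ are independent draws from $P_t(\cdot\mid s)$. Hoeffding's inequality and a union bound over subsets of $\mathcal S$ show that each pair $(t,s)$ fails with probability at most $2^Se^{-2S}$. Hence
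$$\Pr(\mathcal E_I^c)\le H_0Se^{-S}\lesssim\varepsilon.$$
Cauchy–Schwarz gives
$$\sum_s\hat\mu_{t-1}(s)\Delta_t(s)\le\frac S{\sqrt n}\le\frac{\varepsilon}{H_0},\qquad \mathbb E\,\mathrm{TV}(\hat\mu_t,\mu_t)\le\sqrt{S/n}\le\varepsilon. \tag{1}$$

## B Proofs from Section 3

### B.1 Proof of Lemma 1

Fix data in $\mathcal E_I$. At a non-restart time $t\ge2$, run the experiment defining $P_t(\cdot\mid s_{t-1})$ with the *real* noise $\omega_{t-1}$ and otherwise fresh randomness. At $t=1$, run it with $x'=x_1$. Call the output $s_t^\circ=(y_t^\circ,v_t^\circ)$. Let $\mathcal F_t$ be the history through time $t$, including these variables.

The executed action was $v_{t-1}$, and each cube has radius $\sqrt d\,\varepsilon/2$. By Assumption 1,
$$s_t^\circ\mid\mathcal F_{t-1}\sim P_t(\cdot\mid s_{t-1}),\qquad \|y_t^\circ-x_t\|\le\eta g_{t-1}+(\eta+C+1)\tfrac{\sqrt d\,\varepsilon}2\le R_t. \tag{2}$$
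So the cell $Q_t^\circ$ containing $s_t^\circ$ is admissible. By the choice of $Q_t$,
$$\mathbb E[W_t\mid\mathcal F_{t-1}]=\mathbb E[\bar W_t(s_{<t},Q_t)\mid\mathcal F_{t-1}]\le\mathbb E[\bar W_t(s_{<t},Q_t^\circ)\mid\mathcal F_{t-1}].$$
The last expression is at most $\Lambda$. Replacing $P_t$ by $K_t$ changes it by at most $\Lambda\Delta_t$ and turns it into $\sum_sK_t(s)W_t(s_{<t},s)$. Thus $\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}$. At a restart this holds with equality.

It follows that $\mathbb E\Gamma\le W_{t_0-1}$. Unrolling the planning recursion gives $W_{t_0-1}\le\hat{\mathbb E}[\Gamma+\Lambda\sum_{t\in I}\Delta_t]$. Now apply (1). ∎

### B.2 Supporting Inequalities

Since $\|(x_t,u_t)-s_t\|=g_t$, all rewards in $\mathcal R$ satisfy
$$J(\pi^*)-J(\mathrm{alg})\le\sum_t\big(\hat\mu_t(r_t)-\mathbb E\,r_t(s_t)\big)+\sum_t\mathbb E g_t+\sum_t\big(\mathrm{TV}(\hat\mu_t,\mu_t)+\sqrt d\,\varepsilon\big). \tag{3}$$
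The last sum has expectation $O(H\varepsilon)$ over the data. An interval on which $\mathcal E_I$ fails contributes at most $|I|$ to the first sum, so such intervals also contribute $O(H\varepsilon)$ in expectation. It therefore suffices to bound the tracking errors, and each interval's part of the first sum on $\mathcal E_I$.

We also use the standard dyadic transport bound (e.g., Weed and Bach, 2019). Let $\mathcal C_\ell$ be the partition of $[0,1]^d$ into cubes of side $2^{-\ell}$. If $\nu$ has total mass zero, then for every $\ell_0\ge0$,
$$\|\nu\|_*\le\sqrt d\Big(2^{-\ell_0}|\nu|([0,1]^d)+\sum_{\ell=1}^{\ell_0}2^{-\ell}\sum_{E\in\mathcal C_\ell}|\nu(E)|\Big). \tag{4}$$
To see this, replace $r$ by its values at the cube centers at each level, and telescope.

### B.3 Proof of Theorem 2

Cut time into intervals of length $H_0$, the last possibly shorter. At non-restart times let $\mathcal Q_t$ consist of singletons. Then $g_t\le\eta g_{t-1}+c_0\varepsilon$ at those times, and $g_t\le\sqrt d$ at restarts. Therefore
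$$\sum_tg_t\lesssim H\varepsilon+\#\{\text{restarts}\}. \tag{5}$$

**Part 1.** Restart at the start of each interval but the first, which makes at most $H\varepsilon$ restarts. Take $\Gamma=\sum_{t\in I}(1-r_t(s_t))$ and $\Lambda=|I|$. Lemma 1 bounds the interval's part of the first sum in (3) by $|I|\varepsilon$.

**Part 2.** In an interval of length $L$, restart at its start and every $m=\lceil L^{1/(d+1)}\rceil$ steps thereafter. Take
$$\nu=\sum_{t\in I}(\delta_{s_t}-\hat\mu_t),\qquad\Gamma=\|\nu\|_*,\qquad\Lambda=L.$$
For every $r\in\mathcal R$, the interval's part of the first sum in (3) is at most $\mathbb E\Gamma\le\hat{\mathbb E}\Gamma+L\varepsilon$.

Under the reference law the blocks between restarts are independent, and each visits a set $E$ at most $m$ times. So $\nu(E)$ has mean zero and variance at most $m\sum_{t\in I}\hat\mu_t(E)$. By Cauchy–Schwarz,
$$\sum_{E\in\mathcal C_\ell}\hat{\mathbb E}|\nu(E)|\le\sqrt{2^{\ell d}mL}.$$
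Apply (4) with $\ell_0=\lfloor d^{-1}\log_2(L/m)\rfloor$. Since $d\ge3$,
$$\hat{\mathbb E}\Gamma\lesssim L(m/L)^{1/d}\lesssim L^{d/(d+1)}.$$
The interval also has $O(L^{d/(d+1)})$ restarts. For a full interval $L^{d/(d+1)}=L\varepsilon$, and for the last one $L\le H$. Summing and using (5) proves the claim. ∎

## C Proof of Theorem 3

The regret is at most $H$, so we may assume that $b$ exceeds any fixed constant depending on $(d,\eta,C)$.

**Step 1: Schedule and cells.** Let $p$ be the least integer with $\eta^p\le1/4$. Put $m=pb\le H_0$ and $k=\lceil2\log_2m\rceil$. Draw a uniform phase $\varphi\in\{0,\dots,m-1\}$ and define
$$a_t=(t+\varphi)\bmod m,\qquad j_t=\lfloor a_t/p\rfloor,\qquad i_t=\max\{j_t-k,0\}.$$
For each $t$, the level $j_t$ is uniform on $\{0,\dots,b-1\}$. Restart when $a_t=0$, and begin a new interval at each restart.

We use a randomly shifted dyadic grid, as in Arora (1998). Draw an independent $\xi\sim\mathrm{Unif}[0,1)$. Let $\mathcal D_0=\{\mathcal S\}$. For $j\ge1$, let $\mathcal D_j$ group the points $(y,v)$ by the vector $\lfloor2^j(y+\xi\mathbf 1)\rfloor$. These partitions are nested. Set $\mathcal Q_t=\mathcal D_{j_t}$.

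**Step 2: Tracking.** The states in a cell of $\mathcal D_j$ lie within $\sqrt d\,2^{-j}$ of each other. So $g_t\le R_t+\sqrt d\,2^{-j_t}$ at non-restart times, and $g_t\le\sqrt d$ at restarts.

Within an interval, $j_{t-l}\ge j_t-l/p-1$. Also $\eta^l\le4^{-l/p}$ and $\varepsilon\le2^{-j_t}$. By induction, $g_t$ is at most
$$(c_0+\sqrt d)\sum_{l=0}^{t-t_0}\eta^l2^{-j_{t-l}}\le A2^{-j_t},\qquad A=\frac{2(c_0+\sqrt d)}{1-2^{-1/p}},$$
and so is $R_t$ at non-restart times. Averaging over $\varphi$ gives $\mathbb Eg_t\le2A/b$. By (2), we also have $\|y_t-y_t^\circ\|\le2A2^{-j_t}$ at non-restart times.

Let $N_t$ indicate that $i_t\ge1$ and some coordinate of $y_t+\xi\mathbf 1$ lies within $2A2^{-j_t}$ of $2^{-i_t}\mathbb Z$. If $N_t=0$, then $s_t$ and $s_t^\circ$ lie in the same cell of $\mathcal D_{i_t}$. The reference law does not depend on $\xi$, so
$$\mathbb E_\xi\hat{\mathbb E}N_t\le4Ad\,2^{-k}\lesssim m^{-2}. \tag{6}$$

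**Step 3: The cost.** For $t\le h$ in $I$, let $F_{t,h}(s)$ be the law at time $h$ of the chain with kernels $\hat P$, started from $s$ at time $t$. Define
$$F^i_{t,h}(s)=\sum_{s'}K_t(s'\mid Q)\,F_{t,h}(s'),\qquad\text{where } s\in Q\in\mathcal D_i.$$
This also depends on $s_{t-1}$, through $K_t$. An omitted argument is $s_t$. Put
$$B_h=\sum_{t=t_0}^h\big(F^{j_t}_{t,h}-F^{i_t}_{t,h}\big),\qquad\Gamma=\sum_{h\in I}\Big(\|B_h\|_*+\sum_{t=t_0}^h(N_t+\Delta_t)\Big).$$
Given the data and $(\varphi,\xi)$, this is a known function of $(s_t)_{t\in I}$, bounded by $\Lambda=3m^2$.

**Step 4: The cost controls every bias.** Fix $(\varphi,\xi)$ and data in $\mathcal E_I$. We have $F^0_{t_0,h}=\hat\mu_h$ and $F_{h,h}=\delta_{s_h}$, and $F^0_{t,h}=F_{t-1,h}$ for $t>t_0$. Telescoping gives
$$\delta_{s_h}-\hat\mu_h=\sum_{t=t_0}^h\big(F^{i_t}_{t,h}-F^0_{t,h}\big)+B_h+\sum_{t=t_0}^h\big(F_{t,h}-F^{j_t}_{t,h}\big).$$
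Integrate any $r\in\mathcal R$ and take expectations in the real system.

Each term of the last sum has mean zero, because $s_t\sim K_t(\cdot\mid Q_t)$.

A term of the first sum vanishes at a restart. At other times, replacing $s_t$ by $s_t^\circ$ changes it by at most $N_t$. The resulting term would have conditional mean zero if $s_t^\circ$ had law $K_t$. By (2) and $\mathcal E_I$, its conditional mean is at most $\Delta_t$ in absolute value.

Summing over $h$ and applying Lemma 1, we obtain for all rewards
$$\sum_{h\in I}\big|\mathbb E\,r_h(s_h)-\hat\mu_h(r_h)\big|\le\mathbb E\Gamma\le\hat{\mathbb E}\Gamma+3m^2|I|\varepsilon. \tag{7}$$

**Step 5: The reference cost.** We claim that, for all data, $\xi$ and $h$,
$$\mathbb E_\varphi\hat{\mathbb E}\|B_h\|_*\lesssim\sqrt{k/b}. \tag{8}$$
We use the inequality of Davis (1970): for a real martingale $X$ with increments $Z_l$, the quantities $\mathbb E\max_l|X_l-X_0|$ and $\mathbb E(\sum_lZ_l^2)^{1/2}$ agree up to universal constant factors.

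Run one chain $s_1,\dots,s_h$ with kernels $\hat P_t$ and no restarts. For every $\varphi$, its restriction to $[t_0,h]$ has the reference law, where $t_0$ starts the interval containing $h$. Reveal this chain in stages. For $t=1,\dots,h$, reveal the cells of $s_t$ in $\mathcal D_1,\dots,\mathcal D_{b-1}$, and then $s_t$ itself.

Fix a set $E$ with $\theta=\hat\mu_h(E)>0$; sets of mass zero contribute nothing. Let $X$ be the martingale of conditional probabilities of $\{s_h\in E\}$. Write $Z_{t,i}$ for its increment when the $\mathcal D_i$-cell of $s_t$ is revealed. Restart times contribute nothing to $B_h$, so
$$B_h(E)=\sum_{t,i}\chi_{t,i}Z_{t,i},\qquad\chi_{t,i}=\mathbf 1\{t\ge t_0,\ i_t<i\le j_t\}.$$
The coefficients depend only on $\varphi$, and
$$\mathbb E_\varphi\chi_{t,i}\le\Pr(i\le j_t<i+k)\le k/b.$$
Apply Davis's inequality for fixed $\varphi$, then Jensen's inequality in $\varphi$, then Davis's inequality to $X$:
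$$\mathbb E_\varphi\hat{\mathbb E}|B_h(E)|\lesssim\sqrt{k/b}\;\hat{\mathbb E}\Big(\sum_{t,i}Z_{t,i}^2\Big)^{1/2}\lesssim\sqrt{k/b}\;\hat{\mathbb E}\max X .$$
Here we used $|X_l-X_0|\le\max X$. Since $0\le X\le1$, Doob's bound $\Pr(\max X\ge z)\le\theta/z$ gives $\hat{\mathbb E}\max X\le\theta\log(e/\theta)$.

Summed over $E\in\mathcal C_\ell$, the last quantity is one plus the entropy of a law on $2^{\ell d}$ points, so it is at most $1+\ell d$. Substituting in (4) and letting $\ell_0\to\infty$ proves (8).

**Step 6: Summation.** Combine (1), (3), (6), (7), (8) and Step 2. The expected worst-case regret per step is at most a constant times
$$\sqrt{k/b}+1/m+m^2\varepsilon+1/b\lesssim\sqrt{\log b/b}.\qquad∎$$

## D Proof of Theorem 4

Notation in this appendix is local. Put $\lambda=\min\{\eta,C\}/4$. The grid of spacing $\varepsilon$ in $\mathcal U$ has $(2^b+1)^{d_u}$ points. So there are actions $a^+,a^-$ with $q(a^+)=q(a^-)$ and $\|a^+-a^-\|\ge\varepsilon$.

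In each part we draw an instance from a finite family whose members have the same law of quantized demonstrations. We then bound the average regret from below.

### D.1 Proof of Part 1

Draw $a$ uniformly from $\{a^+,a^-\}$. Let the expert always play $a$. Let $x_{t+1}$ have second coordinate $\lambda\min\{1,\|u_t-a\|\}$ and all other coordinates zero, and let $r=1-x^{(2)}$. Use an independent copy of $a$ at each step, so that past states reveal nothing about the current one.

At each step the learner misses $a$ by at least $\varepsilon/2$ with probability at least $1/2$. Its regret is therefore at least $(H-1)\lambda\varepsilon/4$. ∎

### D.2 The Hard System

**Parameters.** Set
$$K=\frac2\lambda,\quad\kappa=\lceil\sqrt{\log b}\,\rceil,\quad M=\lceil6K^\kappa\rceil,\quad\rho_*=\frac{(8b)^{-1/\kappa}}{KM},\quad\bar\beta=\frac{\rho_*}{2\kappa},\quad\alpha=\frac{3\bar\beta}M.$$
Both $M$ and $1/\alpha$ are $e^{O(\sqrt{\log b})}$. With $\psi(0)=1$, define
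$$\psi(\rho)=\min\{1,(\rho_*/\rho)^\kappa\},\qquad\beta(\rho)=\frac1{2\kappa}\min\{\rho,\rho_*\psi(\rho)\}.$$
The function $\beta$ is $\frac12$-Lipschitz, at most $\frac12$, and zero at zero. Moreover $\beta\le\bar\beta\psi$, with equality for $\rho\ge\rho_*$.

A *label* is an element of $\{0,\dots,M-1\}$. Write $\ell\approx\ell'$ if $\ell-\ell'\in\{-1,0,1\}$ modulo $M$. Put $\gamma=1/(2bM)$, and for $t\in[b]$ define the *codes*
$$c_{t,\ell}=\gamma(\ell b+t-1)\in[0,\tfrac12).$$
Distinct codes differ by at least $\gamma$. Distinct codes with the same $t$ differ by at least $1/(2M)$.

Let $\sigma_t=2^{t-b-2}$. For a label $\theta$, let $\Phi_{\theta,\beta}$ be the distribution function of
$$(1-\beta)\,\mathrm{Unif}[0,1]+\beta\,\mathrm{Unif}[\theta/M,(\theta+1)/M].$$

**Rounds.** Time is divided into rounds with steps $t=0,\dots,T$, where $T=b+\tau+1$ and $\tau\ge0$ is chosen later. Steps $1,\dots,b$ are *tests*, and steps $b+1,\dots,b+\tau$ are *holding* steps. The state is $0$ at step $0$ and at any steps left over after the last round.

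Each round has independent uniform secrets: an action $a\in\{a^+,a^-\}$ and labels $\theta_1,\dots,\theta_b$.

Write a state-action pair as $(z,e,w;\,u^{(1)},u^{(2)})$, with omitted coordinates equal to zero. With $c$ ranging over codes and $\ell$ over labels, define
$$G_t=\Big\{(z,0,\lambda c;\,c_{t,\ell},c):\ z/\sigma_t\in\big[\tfrac\ell M,\tfrac{\ell+1}M\big]\Big\}\quad\text{at tests},$$
$$G_t=\big\{p_c:=(\tfrac12,0,\lambda c;\,0,c)\big\}\quad\text{at holding steps}.$$
Put $D_0=\min\{1,\|u_0-a\|\}$, and $D_t=\min\{1,\mathrm{dist}((x_t,u_t),G_t)\}$ for $1\le t<T$.

**Dynamics.** For $0\le t<T$, the next state is defined as follows.

- *Error.* $e_{t+1}=\lambda D_t$.
- *Signal.* For $t<b$, put $\rho_{t+1}=e_{t+1}/\sigma_{t+1}$ and
$$z_{t+1}=\sigma_{t+1}\Phi^{-1}_{\theta_{t+1},\,\beta(\rho_{t+1})}(\omega_t),\qquad\omega_t\sim\mathrm{Unif}[0,1].$$
At holding steps $z=\frac12$, and $z_T=0$.
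- *Memory.* $w_1=0$. At test $t$, an independent coin sets $w_{t+1}=\lambda u_t^{(1)}$ with probability $1/t$. Otherwise, and at holding steps, $w_{t+1}=\lambda u_t^{(2)}$. These action coordinates are clipped to $[0,1]$.

For $\beta\le\frac12$, the function $\Phi_{\theta,\beta}$ has slope at least $\frac12$ and is 1-Lipschitz in $\beta$. Its inverse is therefore 2-Lipschitz in $\beta$, so $z_{t+1}$ is 1-Lipschitz in $e_{t+1}$. For fixed noise, each of the three coordinates is thus $\lambda$-Lipschitz in $(x_t,u_t)$. Since $\sqrt3\lambda\le\min\{\eta,C\}$, Assumption 1 holds.

**Expert.** At test $t$, let $k_t=\lfloor Mz_t/\sigma_t\rfloor$. The expert plays $a$ at step $0$, $(c_{t,k_t},w_t/\lambda)$ at tests, and $(0,w_t/\lambda)$ afterwards. It is extended arbitrarily to states that it does not visit.

Along the expert's trajectory, $D_t=e_t=0$ and $\beta=0$. So its labels $k_t$ are uniform, and the quantized demonstrations are independent of all secrets.

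### D.3 Every Round Forces a Bias or an Error

Fix any learner. At test $t$, let $\ell_t$ be the label of a nearest point of $G_t$ to $(x_t,u_t)$, with ties broken in a fixed order. For a given round, define
$$\Sigma=\sum_{t=1}^b\Big(\Pr(\ell_t\approx\theta_t)-\frac3M\Big).$$

**Lemma 5.** In every round, $\Sigma+\mathbb Ee_{b+1}\ge\alpha/4$.

*Proof.* Write $\rho_t=e_t/\sigma_t$, $\beta_t=\beta(\rho_t)$ and $\psi_t=\psi(\rho_t)$ for $1\le t\le b+1$.

The secret $\theta_t$ is independent of the data and of the trajectory before $z_t$ is drawn. By Bayes' rule, its law given the data and the trajectory through $(x_t,u_t)$ is $(1-\beta_t)\mathrm{Unif}+\beta_t\delta_{k_t}$. Hence $\Sigma=\sum_t\mathbb EY_t$, where
$$Y_t=\beta_t\big(\mathbf 1\{\ell_t\approx k_t\}-3/M\big).$$
We show that, on every trajectory,
$$Y_t\ge\alpha\Big(\psi_{t+1}-\psi_t-\frac1{8b}\Big). \tag{9}$$
Note that $\rho_{t+1}=D_t/(K\sigma_t)$, and that $\psi(\rho)\le1/(8b)$ whenever $\rho\ge1/(KM)$. There are three cases.

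- If $\ell_t\not\approx k_t$, then $D_t\ge\sigma_t/M$, so $\psi_{t+1}\le1/(8b)$. Also $Y_t\ge-\alpha\psi_t$.
- If $\ell_t\approx k_t$ and $\rho_t<\rho_*$, then $Y_t\ge0$ and $\psi_t=1\ge\psi_{t+1}$.
- If $\ell_t\approx k_t$ and $\rho_t\ge\rho_*$, then $D_t\ge e_t$ gives $\rho_{t+1}\ge\rho_t/K$. So $\alpha\psi_{t+1}\le\alpha K^\kappa\psi_t\le\bar\beta\psi_t/2\le Y_t$.

Each case gives (9).

The action $u_0$ is independent of $a$. So with probability at least $\frac12$ we have $D_0\ge\varepsilon/2=\sigma_1$, and then $\rho_1\ge\lambda\ge1/(KM)$. Thus $\mathbb E\psi_1\le5/8$.

At the other end, $\psi_{b+1}\ge1-\rho_{b+1}/\rho_*=1-2e_{b+1}/\rho_*$. Summing (9) gives
$$\Sigma\ge\frac\alpha4-\frac{2\alpha}{\rho_*}\,\mathbb Ee_{b+1}.$$
Finally, $2\alpha/\rho_*=3/(\kappa M)\le1$. ∎

We use rewards of the form
$$r=1-\tfrac12x^{(2)}-\tfrac\lambda4L,\qquad L\in\mathcal R,$$
which lie in $\mathcal R$. Suppose that in a round, for some $A\in(0,1]$,
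$$\mathbb E^{\mathrm{alg}}\sum_tL-\mathbb E^{\pi^*}\sum_tL\ \ge\ A\Sigma-\sum_{t=1}^{T-1}\mathbb ED_t. \tag{10}$$
Since $\lambda D_t=e_{t+1}$, Lemma 5 shows that the regret in that round is at least
$$\frac14\sum_{t=1}^T\mathbb Ee_t+\frac{\lambda A}4\Sigma\ \ge\ \frac{\lambda A\alpha}{16}. \tag{11}$$

### D.4 Proof of Part 3

Take $\tau=0$. Let $G_t^\theta$ be the part of $G_t$ with label $\ell\approx\theta_t$. At test $t$, use
$$L_t=\Big(\frac1{2M}-\mathrm{dist}(\cdot,G_t^\theta)\Big)_+,$$
and use $L_t=0$ at all other steps.

For the expert, the separation of codes gives $L_t=\mathbf 1\{k_t\approx\theta_t\}/(2M)$, and this event has probability $3/M$. For the learner, $L_t\ge\mathbf 1\{\ell_t\approx\theta_t\}/(2M)-D_t$. So (10) holds with $A=1/(2M)$.

There are $\lfloor H/(b+2)\rfloor\ge H/(4b)$ rounds, and leftover steps have zero regret. By (11), the total regret is at least $\lambda\alpha H/(128Mb)$. ∎

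### D.5 Proof of Part 2

The term $H\varepsilon$ follows from part 1. For the second term, we translate the rounds so that a single reward can tell them apart.

**The reward.** Take $\tau=\lceil H^{1/(d+1)}\rceil$ and $\delta=\lambda\gamma/(2\tau)$. The number of rounds is $R=\lfloor H/(b+\tau+2)\rfloor$. Since $H\ge4b$, we have $R\ge1$ and
$$H^{d/(d+1)}/b\lesssim R\le\tau^d.$$
Give each round $j$ its own offset $o_j\in\{0,\delta,\dots,(\tau-1)\delta\}^d$. At steps $1,\dots,T$ of that round, run the construction in the coordinates $(x,u)-o_j$. States and expert actions remain in their cubes, and Assumption 1 and Lemma 5 are unaffected. The offset adds the same amount to $x^{(2)}$ for the expert and the learner, so (11) still follows from (10).

The points $p_c+o_j$ are $\delta$-separated. Call $p_{c_{t,\ell}}+o_j$ *marked* if $\ell\approx\theta_t$ in round $j$. Define the time-invariant function
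$$L=\big(\delta-\mathrm{dist}(\cdot,\text{marked points})\big)_+ .$$
Outside holding steps the first state coordinate is at most $\frac14+\frac\gamma2$, so $L=0$ there under every policy.

**The stored label.** Fix a round. Let $t^*$ be the last test at which the coin selects $u^{(1)}$. The event $\{t^*=t\}$ has probability $1/b$. It depends only on the coins at tests $t,\dots,b$, so it is independent of $(\ell_t,\theta_t)$. Therefore
$$\Pr(\ell_{t^*}\approx\theta_{t^*})=\frac3M+\frac\Sigma b.$$
The expert's expected total of $L$ in the round is $3\tau\delta/M$. For the learner, we claim that
$$\sum_tL\ \ge\ \tau\delta\,\mathbf 1\{\ell_{t^*}\approx\theta_{t^*}\}-\sum_{t=1}^{T-1}D_t. \tag{12}$$

If $D_t\ge\lambda\gamma/2=\tau\delta$ for some $1\le t<T$, the right side is nonpositive and (12) holds.

Otherwise, let $c^*=c_{t^*,\ell_{t^*}}$. Let $c(t)$ be the memory code $c$ of the chosen nearest point of $G_t$. Then $|w_t-\lambda c(t)|\le D_t$ and $|u_t^{(2)}-c(t)|\le D_t$. Also $|u_{t^*}^{(1)}-c^*|\le D_{t^*}$. The memory update gives
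$$\lambda|c(t^*+1)-c^*|\le D_{t^*}+D_{t^*+1}<\lambda\gamma,$$
so $c(t^*+1)=c^*$. The same argument with $u^{(2)}$ gives $c(t+1)=c(t)$ for $t^*<t<T-1$. Thus at each holding step the learner is within $D_t$ of $p_{c^*}+o_j$. That point is marked when $\ell_{t^*}\approx\theta_{t^*}$, which proves (12).

**The regret.** Taking expectations in (12) gives (10) with $A=\tau\delta/b=\lambda/(4b^2M)$. By (11), the total regret is at least
$$R\cdot\frac{\lambda^2\alpha}{64\,b^2M}\ \gtrsim\ H^{d/(d+1)}\,b^{-3}e^{-c\sqrt{\log b}}.\qquad∎$$
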